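# The Price of Discarding Unsafe Episodes in Probabilistic Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy gradient estimate of Chen, Subramanian and Paternain for the probability of remaining safe vanishes on every unsafe episode. We ask how well *any* algorithm can learn to be safe once it discards these episodes. Consider a finite problem with $S$ states, $A$ actions and horizon $T$, in which some policy fails with probability at most $\delta$. Up to logarithms and lower-order terms, the minimax number of episodes needed for accuracy $\varepsilon$ is $vSA/\varepsilon^2$, and the minimax number of avoidable accidents in $N$ episodes is $\sqrt{vSAN}$. Here $v=T$ if unsafe episodes leave no trace, and $v=\min\{T,\delta S\}$ if they are only counted. Known algorithms that read unsafe trajectories achieve $v=\delta$. In particular, an algorithm that ignores accidents may suffer order $\sqrt{TSAN}$ of them even when a perfectly safe policy exists.

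**Index Terms:** reinforcement learning, probabilistic safety, truncated data, sample complexity

## I. Introduction

Reinforcement learning (RL) is increasingly applied to systems in which a single excursion from a safe set is costly. A natural requirement in such systems is that the entire trajectory be safe with high probability. Chen, Subramanian and Paternain [1] derived a policy gradient for this probability. Its stochastic estimate is the score of the trajectory times the indicator that the trajectory was safe, so unsafe episodes contribute nothing. They point to this as a limitation and leave the data efficiency of the method open.

Later work reduces the variance of the estimate with critics [2] or baselines [3]. Learning from successes alone is also the principle of success conditioning, whose population update is characterized in [4] and compared with contrastive updates in [5]. These works analyze particular update rules. They do not determine whether a better rule, given the same safe episodes, could make up for the missing ones.

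Minimax rates are known when all trajectories are observed [6]. There are also guarantees when the reward is revealed only at the end of the episode [7], [8], but the learner then still sees the failed trajectories. The closest model is the black hole problem of Micali [9], in which trajectories that visit certain states are lost and the learner is told of each loss. This is the censored model below. According to its abstract, on which our comparison rests, that thesis excludes unreported losses. We know of no matching upper and lower bounds for either model.

The main difficulty is that surviving trajectories give a biased picture of the dynamics, and the bias changes with the policy. Section II formalizes the two ways of discarding an episode. Section III contains our main contribution, the minimax rates for both. Section IV applies them to the update of [1], and Section V concludes.

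## II. Problem Formulation

We consider a finite Markov decision process (MDP) with horizon $T\ge2$ and $A\ge 2$ actions. Time is part of the state, so the safe states form layers
$$\mathcal S_0=\{s_0\},\ \mathcal S_1,\ \dots,\ \mathcal S_{T-1},\ \mathcal S_T=\{\top\}.$$
The first $T$ layers contain at most $S$ states in total, where $S\ge T$. Action $a$ moves the system from $s\in\mathcal S_t$ to $s'\in\mathcal S_{t+1}$ with unknown probability $p(s'|s,a)$. With the remaining probability the system leaves the safe set, and the episode is *unsafe*.

A policy is a conditional distribution $\pi(a|s)$. Let $h^\pi(s)$ be its probability of remaining safe from $s$ onward, and let $h^\star=\max_\pi h^\pi$. Write $P(\pi)=h^\pi(s_0)$ and $P^\star=h^\star(s_0)$. For $\delta\in[0,1/2]$, let $\mathcal M(\delta)$ be the class of these MDPs with $P^\star\ge1-\delta$. In the terminology of [1], these are the MDPs that admit a $(1-\delta)$-safe policy. A learner knows the layers, the actions and $\delta$, and may randomize.

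**Definition 1.** A *censored learner* selects a policy for each episode. It observes the trajectory if the episode is safe, and a blank otherwise. A *truncated learner* selects a policy, which is run until a safe episode occurs. It observes that trajectory, but not the number of unsafe episodes, and then selects again.

A censored learner can simulate a truncated one. Both are charged for all episodes, safe or not.

A learner is *$(\varepsilon,N)$-successful* on an MDP if, with probability at least $3/4$, it stops within $N$ episodes and returns $\pi$ with $P(\pi)\ge P^\star-\varepsilon$. If $\pi_i$ denotes the policy in force in episode $i$, the expected number of *avoidable accidents* is
$$R_N=\mathbb E\sum_{i=1}^N\big(P^\star-P(\pi_i)\big).$$

The quality of the initial policy will affect only a lower-order term. We measure it as follows.

**Definition 2.** A policy $\pi_0$ is a *$\kappa$-reference* if $\pi_0(a|s)\ge1/(AT)$ and $h^{\pi_0}(s)\ge h^\star(s)/\kappa$ for all $s,a$.

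The uniform policy is always an $A^T$-reference, so this places no restriction on the MDP. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## III. The Cost of Learning from Safe Episodes

The rates are governed by the quantity
$$v=\begin{cases}T&\text{for truncated learners,}\\ \min\{T,\delta S\}&\text{for censored learners.}\end{cases}\tag{1}$$

**Theorem 1.** Let $0<\varepsilon\le1/64$. The following hold for each type of learner.

(i) A learner that is $(\varepsilon,N)$-successful on all of $\mathcal M(\delta)$ has $N\ge c\,vSA/\varepsilon^2$. This remains true on the subclass where the uniform policy is a $2$-reference.

(ii) There is a learner which, given $\kappa$ and a $\kappa$-reference $\pi_0$, is $(\varepsilon,N)$-successful on $\mathcal M(\delta)$ with
$$N=C\left(\frac{vSA}{\varepsilon^2}+\frac{\kappa S^5A^4T^3}{P(\pi_0)\,\varepsilon}\right)\log\frac{SA}{\varepsilon}.$$

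(iii) A term of order $\kappa/\varepsilon$ is necessary. Let $S\ge2T-1$ and $\kappa=A^j\ge4$ with $j\le T-1$. Then $N\ge\kappa/(8\varepsilon)$ is required on the MDPs with $P^\star=1$ whose uniform policy $\pi_0$ is a $\kappa$-reference with $P(\pi_0)\ge1/2$.

**Theorem 2.** For each type of learner with $v>0$, there is $N_0=N_0(S,A,T,\delta)$ such that, for $N\ge N_0$,
$$c\sqrt{vSAN}\ \le\ \inf_{\text{learner}}\ \sup_{\mathcal M(\delta)}R_N\ \le\ C\sqrt{vSAN\log N}.$$
The lower bound $c\min\{N,\sqrt{vSAN}\}$ holds for every $N\ge40$.

We prove both theorems through five lemmas. Lemma 1 gives the lower bounds, and Lemmas 2–5 build the learners.

### A. Lower bounds

We use the classical comparison with a null instance [10]. Assume $v>0$, since otherwise Theorem 1(i) is trivial. Let $L=T-1$ and $w=\lfloor(S-1)/L\rfloor$, so that $L\ge T/2$ and $Lw\ge S/4$. Fix $u\in(0,1/2]$ and put $x=u/L$.

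Layers $1,\dots,L$ have $w$ states each. At $s_0$, every action fails with probability $\delta$. Every other nonterminal state $s$ has a correct action $z(s)$, which never fails. Its other actions fail with probability $x$. In the absence of failure, the next state is uniform on the next layer.

Let $\operatorname{err}(\pi)$ be the average of $1-\pi(z(s)|s)$ over these $Lw$ states. Let $H\le L$ be the number of wrong actions that $\pi$ takes when failures are switched off. Then $\mathbb EH=L\operatorname{err}(\pi)$ and $P(\pi)=(1-\delta)\mathbb E(1-x)^H$. Since $xH\le1/2$, we have $1/2\le(1-x)^H\le1-\frac34xH$. Hence
$$P(\pi)\ge\frac{1-\delta}2,\qquad P^\star-P(\pi)\ge\frac38\,u\operatorname{err}(\pi).\tag{2}$$
Likewise $h^\pi\ge h^\star/2$ at every state, so the uniform policy is a $2$-reference.

**Lemma 1.** Let $z$ be uniformly distributed. A policy $\pi$ selected after at most $n\le vSA/(2560u^2)$ observations satisfies $\mathbb E\operatorname{err}(\pi)\ge3/8$.

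*Proof.* Fix $s$ and the values of $z$ elsewhere. Let $M_a$ be the instance with $z(s)=a$, and let $M_\varnothing$ be the instance in which all actions at $s$ are wrong.

Run any policy in $M_\varnothing$. Let $P$ be its probability of being safe, and $f_a$ its probability of being safe and taking $a$ at $s$. Then $P\ge(1-\delta)/2$ and $\sum_af_a\le(1-\delta)/w$. Passing to $M_a$ multiplies the probability of each safe trajectory through $(s,a)$ by $1+y$, where $y=x/(1-x)\le2u/L$. Other safe trajectories are unaffected.

For one truncated observation, the Kullback–Leibler divergence is therefore
$$\mathrm{KL}(M_\varnothing\|M_a)=\log\Big(1+\frac{yf_a}P\Big)-\frac{f_a}P\log(1+y)\le\frac{y^2f_a}{2P}.$$
Its sum over $a$ is at most $y^2/w\le32u^2/(TS)$.

For one censored observation, let $D_a=1-P-yf_a\ge\delta$ be the probability of a blank in $M_a$. The divergence is
$$-f_a\log(1+y)+(D_a+yf_a)\log\Big(1+\frac{yf_a}{D_a}\Big)\le\frac{y^2f_a}2+\frac{y^2f_a^2}{\delta}.$$
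Its sum over $a$ is at most $16u^2/(TS)+64u^2/(\delta S^2)$.

In both cases the sum is at most $80u^2/(vS)$. By the chain rule, the divergences between the laws of the whole interaction sum to at most $A/32$. Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_{M_a}\pi(a|s)\le\frac1A\sum_a\mathbb E_{M_\varnothing}\pi(a|s)+\sqrt{\frac1{64}}\le\frac58.$$
Averaging over $s$ and the rest of $z$ completes the proof. ∎

*Proof of Theorem 1(i).* Take $u=32\varepsilon$, and force the learner to return a policy after at most $N$ observations. By (2), success implies $\operatorname{err}\le1/12$. Hence $\mathbb E\operatorname{err}\le1/12+1/4<3/8$, and Lemma 1 gives $N>vSA/(2560u^2)$. ∎

*Proof of the lower bound in Theorem 2.* Take $n=\lfloor N/40\rfloor$ and $u=\min\{1/2,\sqrt{vSA/(2560n)}\}$. By (2), each observation takes at most four episodes in expectation. With probability at least $9/10$, the first $n$ observations therefore occur within $N$ episodes. Applying Lemma 1 and (2) to the $n$ policies that produce them yields
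$$\mathbb E_zR_N\ge n\cdot\frac38u\Big(\frac38-\frac1{10}\Big)\ge c\min\{N,\sqrt{vSAN}\}.\qquad∎$$

*Proof of Theorem 1(iii).* It suffices to treat censored learners. From $s_0$, the system enters a chain without failures with probability $1-2\varepsilon$. Otherwise it enters a combination lock: a second chain whose first $j$ states each have one harmless action, all others being fatal. Draw the combination uniformly.

Couple this MDP with the one in which entering the lock is fatal. In the latter, the learner's policies are independent of the combination. The observations therefore differ within $N$ episodes with probability at most $2\varepsilon N/\kappa$. A successful output must open the lock with probability at least $1/2$. An output independent of the combination has this property with probability at most $2/\kappa$. Thus $3/4\le(2\varepsilon N+2)/\kappa$, which gives the claim. ∎

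### B. A coarse model from safe episodes

For nonnegative weights $k(s'|s,a)$ between consecutive layers, write $(kf)(s,a)=\sum_{s'}k(s'|s,a)f(s')$. Define values and occupancies by $h_k^\pi(\top)=\mu_k^\pi(s_0)=1$ and
$$h_k^\pi(s)=\sum_a\pi(a|s)(kh_k^\pi)(s,a),\qquad \mu_k^\pi(s')=\sum_{s,a}\mu_k^\pi(s,a)k(s'|s,a),$$
where $\mu_k^\pi(s,a)=\mu_k^\pi(s)\pi(a|s)$. Let $h^\star_k=\max_\pi h_k^\pi$, and drop the subscript when $k=p$. With $\operatorname{gap}(s,a)=h^\star(s)-(ph^\star)(s,a)\ge0$, telescoping gives
$$\Delta(\pi):=P^\star-P(\pi)=\sum_{s,a}\mu^\pi(s,a)\operatorname{gap}(s,a).\tag{3}$$

By Bayes' rule, a safe trajectory of $\pi$ visits $s$ with probability $\mu^\pi(s)h^\pi(s)/P(\pi)$. It is a Markov chain, the Doob transform, with kernel
$$q^\pi(a,s'|s)=\pi(a|s)\,p(s'|s,a)\,\frac{h^\pi(s')}{h^\pi(s)}.\tag{4}$$

The unknown last factor telescopes along a path, so it need not be removed in order to compare policies. Write $X=e^{\pm\gamma}Y$ for $e^{-\gamma}Y\le X\le e^\gamma Y$. Suppose that $k'(s'|s,a)=e^{\pm\gamma}k(s'|s,a)g(s')/g(s)$, where $g>0$ and $g(\top)=1$. Then
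$$h^\pi_{k'}(s)=e^{\pm\gamma T}\frac{h_k^\pi(s)}{g(s)},\qquad \mu_{k'}^\pi(s)=e^{\pm\gamma T}\mu_k^\pi(s)\frac{g(s)}{g(s_0)}.\tag{5}$$
The first relation also holds for $h^\star_k(s)$ and for $(kh_k^\star)(s,a)$.

From now on, $g=h^{\pi_0}$ and $P_0=g(s_0)$. States with $g=0$ have $h^\star=0$ and are never observed, so we regard them as unsafe. For a set $F$ of transitions $(s,a,s')$, let $p_F$ equal $p$ on $F$ and zero elsewhere. Let $P_F(\pi)=h^\pi_{p_F}(s_0)$.

Our procedures collect data in batches. A procedure *fails* if one of the concentration bounds stated for a batch is violated. Its *cost* is the expected number of episodes until it ends or completes its first failed batch. Fix $\beta\in(0,1/2)$ and put $\ell=\log(SA/\beta)$.

The next lemma adapts the layerwise pruning of rare transitions in [11] to the biased kernel (4).

**Lemma 2.** Let $0<\gamma\le1/(2T)$ and $0<\zeta\le1/4$. There is a truncated procedure with failure probability at most $\beta$ and cost at most $C\kappa S^3A^2T\ell/(\gamma^2\zeta P_0)$. Unless it fails, it returns $F$ and weights $\hat p$ such that
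$$\hat p(s'|s,a)=e^{\pm\gamma}p_F(s'|s,a)\frac{g(s')}{g(s)},\qquad 0\le P(\pi)-P_F(\pi)\le\zeta\ \text{ for all }\pi.\tag{6}$$

*Proof.* Put $m=C\ell/\gamma^2$ and $n=6\kappa S^2A^2Tm/\zeta$. Suppose that $F$ and $\hat p$ have been built for transitions out of the layers before $t$. For each $s\in\mathcal S_t$, compute $U(s)=\max_\pi\mu^\pi_{\hat p}(s)$.

Follow a maximizer before time $t$ and $\pi_0$ from time $t$ on. Repeat until $n_s=\lfloor nU(s)\rfloor$ safe trajectories through $s$ have been seen. By (5), each episode yields one with probability at least $P_0U(s)/2$. The cost is thus at most $2n/P_0$ per state, which gives the stated total.

By (4), the pairs that follow $s$ in these trajectories are independent draws from $q=q^{\pi_0}(\cdot,\cdot|s)$. If $(a,s')$ occurs $X\ge m$ times, put $(s,a,s')$ in $F$ and set $\hat p(s'|s,a)=X/(n_s\pi_0(a|s))$. Otherwise give it weight zero.

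If $\mathbb EX\le m/2$, Chernoff's bound gives $X<m$ except with probability $e^{-m/6}$. Otherwise it gives $|X-\mathbb EX|\le\gamma\,\mathbb EX/2$ except with probability $2e^{-\gamma^2m/24}$. There are at most $S^2A$ transitions, so the total failure probability is at most $\beta$.

In the absence of failure, the first part of (6) holds. Moreover, every transition outside $F$ has $n_sq(a,s')<2m$, and hence $nU(s)q(a,s')\le3m$. For such a transition and any $\pi$, Definition 2 and (5) yield
$$\mu^\pi_{p_F}(s)\,p(s'|s,a)\,h^\star(s')\le\kappa\,\mu^\pi_{p_F}(s)g(s)\frac{q(a,s')}{\pi_0(a|s)}\le2\kappa AT\,U(s)q(a,s')\le\frac{\zeta}{S^2A}.$$
The left side bounds the probability that the episode is safe and first leaves $F$ by this transition. Summing over transitions proves the second part of (6). ∎

### C. Halving the error

Apply Lemma 2 with $\gamma=1/(100TSA)$. Delete the states from which $F$ contains no path to $\top$, together with the transitions into them. This does not change $P_F$. The learner can simulate the resulting *pruned MDP* by treating every episode that leaves $F$ as unsafe.

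In this subsection, $p,h,\mu,P$ and $\Delta$ refer to the pruned MDP, while $g$ and $P_0$ are unchanged. Thus $h^\star>0$ and $P^\star\ge1-\delta-\zeta\ge1/4$.

Call $a$ *admissible* at $s$ if $(\hat ph^\star_{\hat p})(s,a)\ge e^{-2\gamma T}h^\star_{\hat p}(s)$. By (5), all optimal actions are admissible. Also by (5), admissible actions satisfy $(ph^\star)(s,a)\ge e^{-4\gamma T}h^\star(s)\ge e^{-1/T}h^\star(s)$. Backward induction then shows that every policy using only admissible actions satisfies
$$h^\star/e\le h^\pi\le h^\star.\tag{7}$$

A set $\Pi$ of deterministic admissible policies is *$r$-good* if it contains an optimal policy and $\Delta\le r$ on $\Pi$. The set of all deterministic admissible policies is $1$-good. Let $\zeta\le r\le1$.

**Lemma 3.** A truncated learner can turn an $r$-good set into an $r/2$-good set, with failure probability at most $\beta$ and cost at most $C\ell(TSA/r^2+TS^2A/r)$. It runs a single policy $b$, and $\Delta(b)\le2r$.

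*Proof.* We first choose $b$. Let $I$ be the set of pairs $(s,a)$ reached by some policy of $\Pi$. Let $\nu$ maximize $\sum_I\log\nu(s,a)$ over the convex hull of $\{\mu^\pi_{\hat p}:\pi\in\Pi\}$. Take $b(a|s)\propto\nu(s,a)$, with any admissible action at states where $\nu$ vanishes.

The equations defining occupancies are linear, so $\mu^b_{\hat p}=\nu$. First-order optimality gives $\sum_I\mu^\pi_{\hat p}/\nu\le|I|$ for $\pi\in\Pi$. By (5),
$$\sum_{(s,a)\in I}\frac{\mu^\pi(s,a)}{\mu^b(s,a)}\le2SA\qquad(\pi\in\Pi).\tag{8}$$
Again by (5), $\mu^b$ is at most twice a convex combination of the $\mu^\pi$ with $\pi\in\Pi$. Hence $\Delta(b)\le2r$ by (3).

Next, set $k(s'|s,a)=p(s'|s,a)h^b(s')/h^b(s)$. Its values and occupancies are
$$W^\pi=\frac{h^\pi}{h^b},\qquad W^\star=\frac{h^\star}{h^b},\qquad d^\pi(s,a)=\frac{\mu^\pi(s,a)h^b(s)}{P(b)}.$$
By (7), we have $P(b)\ge1/11$, and the values $W^\pi$ and the row sums of $k$ are at most $e$. The sum of $d^\pi$ over a layer is at most $P^\star/P(b)\le e$.

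Collect $n$ safe trajectories of $b$, at cost at most $11n$. With $\#$ denoting counts in this sample, put
$$\hat k(s'|s,a)=\frac{\#(s,a,s')}{\#(s)\,b(a|s)}\qquad\text{for }(s,a)\in I,$$
where $0/0=0$. Let $n_{sa}=nd^b(s,a)$. We claim that, for each fixed $f$ with values in $[0,e]$,
$$|(\hat k-k)f|(s,a)\le C\left(\sqrt{\frac{(kf^2)(s,a)\,\ell}{n_{sa}}}+\frac{\ell}{n_{sa}}\right)\tag{9}$$
except with probability $3e^{-4\ell}$.

If $nd^b(s)<32\ell$, then both $\hat kf$ and $kf$ are at most $e/b(a|s)\le32e\ell/n_{sa}$, and (9) is immediate. Otherwise $\#(s)\ge nd^b(s)/2$ except with probability $e^{-4\ell}$. Given $\#(s)$, equation (4) shows that $\hat kf$ is an average of independent copies of $\mathbf 1(A_t=a)f(S_{t+1})/b(a|s)$. These have mean $kf$ and second moment $kf^2/b(a|s)$, and they are bounded by $e/b(a|s)$. Bernstein's inequality gives (9).

By a union bound, except with probability $\beta$, (9) holds at all pairs of $I$ for $f=W^\star$ and for the indicator of every state. As in [12], decompose an arbitrary $f$ with values in $[0,e]$ as $W^\star+(f-W^\star)$. Apply the arithmetic–geometric mean inequality to the bounds for the indicators. With $\alpha=1/400$, this gives, for all such $f$ simultaneously,
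$$|(\hat k-k)f|\le B+\frac\alpha Tk|f-W^\star|,\qquad B(s,a)=C\left(\sqrt{\frac{\ell}{n_{sa}}}+\frac{TS\ell}{n_{sa}}\right).\tag{10}$$

For $\pi\in\Pi$, define $\hat W^\pi(\top)=1$ and $\hat W^\pi(s)=\min\{e,(\hat k\hat W^\pi)(s,\pi(s))\}$ on the states that $\pi$ reaches. Let $E=|\hat W^\pi-W^\pi|$. Clipping at $e$ does not increase the error, so (10) gives
$$E(s)\le\Big[B+\Big(1+\frac\alpha T\Big)kE+\frac\alpha Tk(W^\star-W^\pi)\Big](s,\pi(s)).$$
On every layer,
$$\sum_{s\in\mathcal S_t}d^\pi(s)(W^\star-W^\pi)(s)=\frac1{P(b)}\sum_{s\in\mathcal S_t}\mu^\pi(s)(h^\star-h^\pi)(s)\le\frac{\Delta(\pi)}{P(b)}\le11r.$$
Unrolling the recursion and using $(1+\alpha/T)^T\le2$, we obtain $E(s_0)\le2\sum_Id^\pi B+22\alpha r$.

Since $d^\pi/d^b=\mu^\pi/\mu^b$, the Cauchy–Schwarz inequality and (8) give $\sum_Id^\pi/\sqrt{d^b}\le\sqrt{2eTSA}$. Therefore
$$E(s_0)\le C\left(\sqrt{\frac{TSA\ell}n}+\frac{TS^2A\ell}n\right)+\frac r{16}.$$
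For $n$ of the stated order, this is at most $r/8$ for all $\pi\in\Pi$.

Keep the policies whose estimate $\hat W^\pi(s_0)$ is within $r/4$ of the largest. An optimal policy is kept, and every kept policy has $\Delta(\pi)=P(b)(W^\star-W^\pi)(s_0)\le r/2$. ∎

A censored learner has a second option, which is to regress the blanks on the coarse occupancies. We handle the error in these features as in [13].

**Lemma 4.** A censored learner can turn an $r$-good set $\Pi$ into an $r/2$-good set, with failure probability at most $\beta$ and cost at most $C\ell(\delta S^2A/r^2+S^2A/r)$. It runs only policies of $\Pi$.

*Proof.* Let $\phi(\pi)=(1,\mu^\pi_{\hat p})$. By (3) and (5),
$$\sum_{s,a}\mu^\pi_{\hat p}(s,a)\operatorname{gap}(s,a)\frac{P_0}{g(s)}=e^{\pm\gamma T}\Delta(\pi).$$
On $\Pi$, the failure probability $1-P(\pi)$ is thus within $2\gamma Tr$ of a linear function of $\phi(\pi)$.

These feature vectors span a space of dimension $d\le SA+1$. The Kiefer–Wolfowitz theorem [14] provides a distribution $\omega$ on $\Pi$ such that $\Lambda=\mathbb E_\omega\phi\phi^{\mathsf T}$, inverted on that space, satisfies $\phi(\pi)^{\mathsf T}\Lambda^{-1}\phi(\pi)\le d$ for all $\pi\in\Pi$.

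Run independent draws $\pi_1,\dots,\pi_n$ from $\omega$, and let $Y_i$ indicate that episode $i$ is unsafe. Estimate $1-P(\pi)$ by the average of $c_iY_i$, where $c_i=\phi(\pi)^{\mathsf T}\Lambda^{-1}\phi(\pi_i)$. These coefficients satisfy
$$|c_i|\le d,\qquad \mathbb Ec_i^2\le d,\qquad \mathbb E[c_i\phi(\pi_i)]=\phi(\pi).$$
The bias is therefore at most $2\gamma Tr(1+\sqrt d)\le r/16$.

Each $\pi_i$ fails with probability at most $\delta+\zeta+r\le\delta+2r$, so $\mathbb E(c_iY_i)^2\le d(\delta+2r)$. Take $n=CdS\ell(\delta+2r)/r^2$. By Bernstein's inequality and a union bound over $|\Pi|\le A^S$ policies, all estimates are accurate to $r/8$ except with probability $\beta$. Keep the policies whose estimate is within $r/4$ of the smallest. ∎

Using the cheaper available lemma, either type of learner halves $r$ at cost at most
$$C\ell\left(\frac{vSA}{r^2}+\frac{TS^2A}r\right).\tag{11}$$

### D. Upper bounds

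We return to the notation of the original MDP.

*Proof of Theorem 1(ii).* Let $\zeta=\varepsilon/2$, $J=\lceil\log_2(2/\varepsilon)\rceil$ and $\beta=1/(8J+8)$. Build the pruned MDP. Halve the error at the levels $r=1,\frac12,\dots,2^{1-J}$, all of which exceed $\zeta$. Return any remaining policy, extended arbitrarily to the deleted states.

Some step fails with probability at most $1/8$. Otherwise (6) shows that the returned policy loses at most $2^{-J}+\zeta\le\varepsilon$ in the original MDP. Lemma 2 and the geometric sum of (11) give a total cost of the stated order. By Markov's inequality, the probability of running without failure for more than eight times this cost is at most $1/8$. ∎

For Theorem 2, the episodes spent in Lemma 2 must also cause few accidents. A preliminary step ensures this.

**Lemma 5.** For $\xi\in(0,1]$, a truncated learner can remove actions so that all optimal actions remain and every remaining policy has $\Delta\le\xi$. The failure probability is at most $\beta$. The cost is at most $K'\ell$, where $K'$ depends only on $S,A,T,\xi$.

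*Proof.* Apply Lemma 2 with the uniform reference, for which $\kappa=A^T$ and $P_0\ge A^{-T}/2$. Take $\zeta=\xi/(48S)$ and $\gamma=\zeta/T$. By (5) and (6), $|P_0h^\pi_{\hat p}(s_0)-P(\pi)|\le3\zeta$ for all $\pi$. Since $P^\star\ge1/2$, the known function $\Phi(\pi)=h^\pi_{\hat p}(s_0)/h^\star_{\hat p}(s_0)$ is uniformly within $12\zeta$ of $P(\pi)/P^\star$.

For $s\in\mathcal S_t$, define
$$\Gamma_\Phi(s,a)=\max_\sigma\Big[\max_{\pi\supset\sigma}\Phi(\pi)-\max_{\pi\supset\sigma,\ \pi(s)=a}\Phi(\pi)\Big].$$
Here $\sigma$ ranges over deterministic rules for the layers before $t$, and $\pi$ over their deterministic extensions. With $P$ in place of $\Phi$, the same expression equals $\Gamma_P(s,a)=\max_\sigma\mu^\sigma(s)\operatorname{gap}(s,a)$. The uniform bound on $\Phi$ gives $|\Gamma_\Phi-\Gamma_P/P^\star|\le24\zeta$.

Keep $a$ at $s$ when $\Gamma_\Phi(s,a)\le24\zeta$. Optimal actions are kept, and kept actions have $\Gamma_P\le48\zeta$. By (3), every remaining policy has $\Delta\le48S\zeta=\xi$. ∎

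*Proof of the upper bound in Theorem 2.* Let $\beta=N^{-2}$ and $\varepsilon=\sqrt{vSA\ell/N}$, with $N$ large enough that $\varepsilon\le1/64$. With a uniform reference, building the pruned MDP at $\zeta=\varepsilon/2$ costs at most $K\ell/\varepsilon$, where $K=K(S,A,T)$.

First apply Lemma 5 with $\xi=\min\{1,v/K\}$. Then run the learner of Theorem 1(ii), with the present $\beta$, on the remaining actions. Use the uniform policy on those actions as its reference. None of the lemmas requires all states to have the same actions. Finally, play the returned policy forever.

Episodes spent on building the pruned MDP lose at most $\xi$ each. Episodes at level $r$ lose at most $2r+\zeta\le3r$ each. A failure contributes at most $N$. By (11),
$$R_N\le K'\ell+\frac{v\ell}\varepsilon+\sum_{j=0}^{J-1}C\ell\big(2^jvSA+TS^2A\big)+\varepsilon N+(J+2)\beta N.$$
This is at most $C\sqrt{vSAN\ell}+K''\log^2N$, where $K''$ does not depend on $N$. The claim follows for $N\ge N_0$. ∎

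## IV. Consequences for the Safe Policy Gradient

When the reward is identically zero, so that safety is the only goal, the update of [1] reads
$$\theta_{i+1}=\theta_i+\eta\lambda\,G_1\sum_{t=0}^{T-1}\nabla_\theta\log\pi_{\theta_i}(A_t|S_t),\tag{12}$$
where $G_1$ indicates a safe episode. With constant $\eta$ and $\lambda$, an unsafe episode leaves the algorithm unchanged. Hence (12) is a truncated learner, and Theorem 2 with $\delta=0$ gives the following.

**Corollary 1.** Let $N\ge40$. For every parameterization, initialization and constants $\eta,\lambda$, there is an MDP with a perfectly safe policy on which (12) causes at least $c\min\{N,\sqrt{TSAN}\}$ unsafe episodes in expectation among the first $N$.

Step-size schedules, batches, momentum, and dual updates of $\lambda$ driven by $G_1$ all produce censored learners. They can lower $v$ at best to $\min\{T,\delta S\}$. Thus counting accidents improves the leading rate only when $\delta$ is below $T/S$, the reciprocal of the average layer size.

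For comparison, suppose that all trajectories are observed and that no layer is much larger than $S/T$, as in the instances of Lemma 1. Charging a cost at the first exit from the safe set, Theorem 3 of [6] gives $R_N=\tilde O(\sqrt{\delta SAN}+SA)$. The three regimes are as follows, up to logarithms and for large $N$.

| Retained from an unsafe episode | Avoidable accidents | Source |
|---|---|---|
| The trajectory | at most $\sqrt{\delta SAN}+SA$ | [6] |
| The fact that it occurred ($\delta>0$) | $\sqrt{\min\{T,\delta S\}\,SAN}$ | Theorem 2 |
| Nothing | $\sqrt{TSAN}$ | Theorem 2 |

For example, $T=20$, $S=2000$ and $\delta=10^{-3}$ give $v=10^{-3}$, $2$ and $20$, respectively. Baselines, critics trained on all episodes, and the gradient of a nonzero reward do read unsafe trajectories, so our lower bounds do not apply to them.

## V. Conclusions

We have determined the leading-order cost of learning a safe policy without looking at unsafe trajectories. Relative to the known rate under full observation, the number of episodes grows by a factor $T/\delta$ if accidents are ignored, and by $\min\{T/\delta,S\}$ if they are counted. The weakness noted in [1] is therefore a loss of information, which no processing of the safe episodes can repair.

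Our upper bounds are statistical: the learners enumerate policies, the polynomial in Theorem 1(ii) is not optimized, and the threshold $N_0$ from our proof is exponential in $T$. Computationally efficient learners with these rates, and extensions to continuous states and to the joint optimization of reward and safety, remain open.

## References

[1] W. Chen, D. Subramanian, and S. Paternain, "Policy gradients for probabilistic constrained reinforcement learning," arXiv:2210.00596, 2022.

[2] W. Chen, D. Subramanian, and S. Paternain, "Probabilistic constraint for safety-critical reinforcement learning," arXiv:2306.17279, 2023.

[3] P. Mestres et al., "Towards probabilistically safe reinforcement learning: Theory and deployment on humanoid and aerial robots," arXiv:2611.19616, 2026.

[4] D. Russo, "Success conditioning as policy improvement: The optimization problem solved by imitating success," arXiv:2601.18175, 2026.

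[5] S. Sarangi and G. Sinha, "Learning from failures: When contrastive post-training beats success conditioning," arXiv:2611.39411, 2026.

[6] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du, "Settling the sample complexity of online reinforcement learning," arXiv:2307.13586, 2023.

[7] Y. Efroni, N. Merlis, and S. Mannor, "Reinforcement learning with trajectory feedback," *AAAI*, 2021.

[8] F. Chen, Z. Jia, A. Rakhlin, and T. Xie, "Outcome-based online reinforcement learning: Algorithms and fundamental limits," arXiv:2505.20268, 2025.

[9] E. Micali, "Optimal reinforcement learning with black holes," thesis, MIT, dspace.mit.edu/handle/1721.1/143151.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[11] D. Qiao, M. Yin, M. Min, and Y.-X. Wang, "Sample-efficient reinforcement learning with loglog(T) switching cost," *ICML*, 2022.

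[12] M. G. Azar, I. Osband, and R. Munos, "Minimax regret bounds for reinforcement learning," *ICML*, 2017.

[13] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

[14] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.
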